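\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm, bottom=25mm, left=18mm, right=18mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\title{Zeros of the true matrix in Non-negative Matrix Factorization and the Bayesian cost of redundant components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lmf}{\lambda_{\mathrm{MF}}}

\begin{document}
\maketitle

\begin{abstract}
The real log canonical threshold (RLCT) $\lambda(H)$ measures the Bayesian complexity of non-negative matrix factorization (NMF) with inner dimension $H$.
Existing results take the true $M\times N$ matrix to be strictly positive or zero.
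We ask what a redundant component costs when only some entries vanish.
Let $\nu$ be the largest number of zero entries no two of which share a row or a column.
For every non-negative true matrix, we prove that $\lambda(H+1)-\lambda(H)=\nu/2$ for all sufficiently large $H$ in the normal model with a positive prior.
The increment is $\nu$ in the Poisson model, and gamma priors replace $\nu$ by the weight of a minimum vertex cover.
The proof removes and inserts components by shears, which turns the prior volumes for different $H$ into moments of one function.
We also determine $\lambda(H)$ for every $H$ at almost every matrix with a given zero pattern.
For matrices of rank $r\geq2$ with anchor rows and columns, we obtain a closed formula for $r\leq H\leq r+|M-N|+1$, which holds for all $H\geq r$ exactly when $\nu=\min\{M,N\}$.
\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) writes a non-negative matrix as a sum of $H$ non-negative matrices of rank at most one, called components~\cite{Paatero,Lee}.
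Components cannot cancel, so they can be read as parts of the data, such as topics in a collection of documents.
The number of parts is seldom known, and Bayesian NMF~\cite{Cemgil} is therefore often run with more components than necessary.

NMF is a singular statistical model.
The leading terms of its Bayesian free energy and generalization error are given by the real log canonical threshold (RLCT), which takes the place of half the number of parameters~\cite{WatanabeE,WatanabeM}.
We call the increase in the RLCT from $H$ to $H+1$ the cost of a redundant component.
Without sign constraints, this cost is eventually zero: the RLCT of an $M\times N$ matrix factorization equals $MN/2$ for large $H$, whatever the true matrix is~\cite{Aoyagi}.

For NMF, two kinds of true matrices have been studied.
For products of strictly positive factors, Hayashi, Maeda and Esaki~\cite{HME} recently sharpened the upper bounds of~\cite{HW1,HW2,Hayashi} and found the exact RLCT when $H$ is the rank.
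For the zero matrix, the RLCT is $H\min\{M,N\}/2$~\cite{HW1,Hayashi}, and all of these upper bounds use this value for the redundant components.
Matrices built from sparse parts lie between the two cases, since only some of their entries vanish.
What does a redundant component cost at such a matrix?
We show that the eventual cost depends only on the positions of the zeros and is computed by a bipartite matching.
We also find the exact RLCT, starting from the smallest possible $H$, for two classes of matrices with zeros.

Section~\ref{sec_bayes} recalls the role of the RLCT.
The results are stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proof}.
Section~\ref{sec_discuss} gives comparisons and examples, and Section~\ref{sec_conc} lists what remains open.

\section{Bayesian inference framework}\label{sec_bayes}

Let $X_1,\ldots,X_n$ be independent observations from a distribution $q(x)$ realized by a model $p(x|\omega)$ with prior $\varphi(\omega)$.
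Write $p^*(x)$ for the posterior mean of $p(x|\omega)$.
The free energy and the generalization error are
\[
F_n=-\log\int\prod_{i=1}^n p(X_i|\omega)\varphi(\omega)\,d\omega,
\qquad G_n=\mathrm{KL}(q\,\|\,p^*).
\]
Under the standard assumptions of singular learning theory~\cite{WatanabeE,WatanabeM},
\begin{align}
F_n=nS_n+\lambda\log n+O_p(\log\log n),\qquad
\mathbb{E}[G_n]=\frac{\lambda}{n}+o\left(\frac1n\right).\label{eq_asymp}
\end{align}
Here $S_n$ is the empirical entropy and $\lambda$ is the RLCT of $K(\omega)=\mathrm{KL}(q\,\|\,p(\cdot|\omega))$; that is, $-\lambda$ is the largest pole of $\int K^z\varphi\,d\omega$.
We work with the equivalent description by volumes, which follows from resolution of singularities~\cite{WatanabeE}:
\begin{align}
\int_{K\leq\ep}\varphi(\omega)\,d\omega=\ep^{\lambda+o(1)}\qquad(\ep\to+0).\label{eq_volume}
\end{align}

\section{Main Theorem}\label{sec_main}

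Let $W_0=(w_{ij})$ be any non-negative $M\times N$ matrix, and put
\[
S=\{(i,j)\mid w_{ij}>0\},\qquad Z=\{(i,j)\mid w_{ij}=0\}.
\]
Let $H_0$ be its non-negative rank, the least inner dimension of a non-negative factorization.
Throughout, $H\geq\max\{H_0,1\}$.
The parameter $\omega=(U,V)$ ranges over
\[
\Theta_H(R)=[0,R]^{M\times H}\times[0,R]^{H\times N},\qquad R^2>\max_{i,j}w_{ij}.
\]
Its $k$th component $(u_k,v_k)$ consists of the $k$th column of $U=(u_{ik})$ and the $k$th row of $V=(v_{kj})$.
The prior is a smooth positive function times the measure
\[
d\mu=\prod_{i,k}u_{ik}^{\phi_U-1}\prod_{k,j}v_{kj}^{\phi_V-1}\,dU\,dV,\qquad \phi_U,\phi_V>0.
\]
This includes gamma priors restricted to $\Theta_H(R)$.
We call the prior \emph{positive} if $\phi_U=\phi_V=1$.
The letter $\mu$ also denotes the corresponding measure on any subset of the coordinates.

For $\kappa\in\{1,2\}$, define
\[
\Phi_\kappa(U,V)=\sum_{(i,j)\in S}\{(UV)_{ij}-w_{ij}\}^2+\sum_{(i,j)\in Z}(UV)_{ij}^\kappa.
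\]
In the normal model with mean $UV$ and fixed variance, $K$ is proportional to $\Phi_2=\lVert UV-W_0\rVert^2$.
In the Poisson model, an entry with true mean zero contributes $(UV)_{ij}$ to $K$.
Thus $K$ and $\Phi_1$ are within constant factors of each other wherever either is small.

\begin{defi}[RLCT of NMF]
We write $\lambda(H)$ for the RLCT of $\Phi_\kappa$ on $\Theta_H(R)$ with the above prior.
The normal model corresponds to $\kappa=2$ and the Poisson model to $\kappa=1$.
\end{defi}

\begin{defi}[Covers of the zero pattern]
A \emph{cover} is a set of rows and columns that contains the row or the column of each $(i,j)\in Z$.
Give each row the weight $\phi_U$ and each column the weight $\phi_V$, and let $\tau$ be the least weight of a cover.
Let $\nu$ be the largest size of a matching in $Z$, that is, of a set of zero entries in distinct rows and distinct columns.
\end{defi}

For a positive prior, $\tau=\nu$ by K\H{o}nig's theorem.
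Both numbers can be computed in polynomial time~\cite{Schrijver}.

\begin{thm}[Main Theorem]\label{thm_main}
For every non-negative matrix $W_0$, we have $\lambda(H)\geq\tau H/\kappa$.
In the range $H>2|S|$, the RLCT $\lambda(H)$ is the minimum of finitely many affine functions of $H$, whose least slope is $\tau/\kappa$.
In particular, the increments of $\lambda(H)$ are non-increasing in this range, and
\begin{align}
\lambda(H+1)-\lambda(H)=\frac{\tau}{\kappa}\qquad\text{for all sufficiently large }H.\label{eq_main}
\end{align}
\end{thm}

The Main Theorem makes no assumption on the rank of $W_0$ or on the values of its positive entries.
The next two theorems add such assumptions and give the RLCT itself, including for small $H$.
Let $z(X)$ denote the number of zero entries of a matrix $X$.

\begin{thm}[Generic matrices with a given zero pattern]\label{thm_generic}
Fix $S\neq\emptyset$.
For Lebesgue almost every choice of the positive entries $(w_{ij})_{(i,j)\in S}$ and every $H\geq H_0$,
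\[
\lambda(H)=\frac{|S|}{2}+\frac1\kappa\min_{UV=W_0}\{\phi_U z(U)+\phi_V z(V)\},
\]
where the minimum is over non-negative factorizations of inner dimension $H$.
Moreover, $\lambda(H+1)-\lambda(H)\leq\tau/\kappa$, with equality for $H\geq|S|$.
\end{thm}

A matrix $W_0$ of rank $r\geq2$ is called \emph{anchored} if, after permuting rows and columns, its leading $r\times r$ block is a diagonal matrix $\Lambda$ with positive diagonal.
In this case,
\begin{align}
W_0=U_0V_0,\qquad U_0=\begin{bmatrix}\Lambda\\ W_{21}\end{bmatrix},\qquad
V_0=\begin{bmatrix}I_r&\Lambda^{-1}W_{12}\end{bmatrix},\label{eq_anchor}
\end{align}
where $W_{12}$ and $W_{21}$ are the off-diagonal blocks of $W_0$. Hence $H_0=r$.
This is the separability condition of Donoho and Stodden~\cite{Donoho} imposed on both factors; see also~\cite{WangYuan}.

\begin{thm}[Anchored matrices]\label{thm_anchor}
Suppose that the prior is positive and $W_0$ is anchored of rank $r$.
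For every $H\geq r$,
\begin{align}
\lambda(H)\leq{}&\frac12\bigl\{r(M+N-1)+(H-r)\min\{M,N\}\bigr\}\nonumber\\
&+\left(\frac1\kappa-\frac12\right)\bigl\{z(U_0)+z(V_0)+(H-r)\nu\bigr\}.\label{eq_anchor_value}
\end{align}
Equality holds whenever $H\leq r+|M-N|+1$.
It holds for all $H\geq r$ if and only if $\nu=\min\{M,N\}$.
\end{thm}

\begin{cor}[Bayesian generalization error and free energy]\label{cor_bayes}
Assume the expansions~\eqref{eq_asymp}.
There is a constant $c_0\geq0$ such that, for every sufficiently large fixed $H$,
\[
\mathbb{E}[G_n]=\frac1n\left(\frac{\tau H}{\kappa}+c_0\right)+o\left(\frac1n\right),\qquad
F_n=nS_n+\left(\frac{\tau H}{\kappa}+c_0\right)\log n+O_p(\log\log n).
\]
The leading coefficients are bounded in $H$ if and only if $W_0$ has no zero entry.
\end{cor}

We now compare these statements with earlier work.
The closest result is that of Hayashi, Maeda and Esaki~\cite{HME}.
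For a positive prior and a strictly positive factorization of inner dimension $H_0$ in the interior of the domain, they prove
\begin{align}
\lambda(H)\leq\frac12\bigl\{(H-H_0)\min\{M,N\}+H_0(M+N-H_0)\bigr\},\label{eq_hme}
\end{align}
with equality if $H=H_0=\mathrm{rank}(W_0)$.
For $H_0\geq1$, their hypothesis forces $Z=\emptyset$.
At the other extreme, $S=\emptyset$, the formula $\lambda(H)=H\min\{M\phi_U,N\phi_V\}/2$ for $\kappa=2$ is Lemma~3.1 of~\cite{Hayashi}.
We know of no earlier evaluation for intermediate zero patterns.
Affine dependence on the number of components is known in some other models, such as Poisson mixtures~\cite{Sato}, as a consequence of explicit formulas.
Our proof of the Main Theorem does not need a formula for $\lambda(H)$.

Several ingredients are borrowed.
Hayashi and Watanabe~\cite{HW1} used non-negativity to reduce the zero matrix to monomials.
Thresholds of monomial ideals are computed by linear programming~\cite{Howald,Lin}, and Lemma~\ref{lem_one} is an instance of this principle.
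Bounding coefficients through a basis of maximal volume is the classical argument behind Auerbach bases and barycentric spanners~\cite{Awerbuch}.
The local coordinates used for Theorem~\ref{thm_generic} follow the approach of~\cite{HME}.
The main new step is Lemma~\ref{lem_exchange}, which compares different inner dimensions.

\section{Proof of the Main Theorem}\label{sec_proof}

We begin with two known results.
Let $\lmf(I,J,h)$ be the RLCT of $\lVert XY\rVert^2$, where $(X,Y)\in\R^{I\times h}\times\R^{h\times J}$ ranges over a cube centered at the origin with Lebesgue measure.
We set $\lmf(I,J,h)=0$ if an argument is zero.
The following is a special case of the formula in~\cite{Aoyagi}.

\begin{thm}[Aoyagi and Watanabe]\label{thm_aoyagi}
If $h\leq|I-J|+1$, then $\lmf(I,J,h)=h\min\{I,J\}/2$.
\end{thm}

The second is the rectilinearization theorem~\cite[Theorem~1.5]{CM}, used without parameters.

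\begin{thm}[Cluckers and Miller]\label{thm_cm}
Let $g_1,\ldots,g_m$ be positive semialgebraic functions on a semialgebraic set $\mathcal X\subset\R^d$.
Up to a null set, $\mathcal X$ is a finite disjoint union of images, under analytic isomorphisms, of sets $\Pi\times(0,1)^{d-l}$, where $\Pi$ is open and has compact closure in $(0,1]^l$.
On each such set, the pullback of every $g_i$ and the absolute Jacobian determinant are monomials with rational exponents times functions lying between two positive constants.
\end{thm}

Integrating these monomials shows that the condition
\begin{align}
\int_{\mathcal X}g_1^{t_1}\cdots g_m^{t_m}\,dx<\infty\label{eq_convergence}
\end{align}
is equivalent to finitely many strict affine inequalities in $(t_1,\ldots,t_m)\in\R^m$.

We use the following notation.
The number $\ep>0$ is small, and $\delta=\ep^{1/\kappa}\leq\sqrt\ep$.
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $H$, but not on $\ep$ or on the point of the parameter space.
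Define
\begin{align*}
D(\ep)&=\{(u,v)\in\R_{\geq0}^M\times\R_{\geq0}^N\mid u_iv_j\leq\delta\text{ for all }(i,j)\in Z\},\\
E_H(\ep,R)&=\{\omega\in\Theta_H(R)\mid |(UV)_{ij}-w_{ij}|\leq\sqrt\ep\text{ on }S,\ (u_k,v_k)\in D(\ep)\text{ for all }k\}.
\end{align*}
By non-negativity, $\{\Phi_\kappa\leq\ep\}\subset E_H(\ep,R)\subset\{\Phi_\kappa\leq C\ep\}$ for a constant $C$.
Hence Eq.~\eqref{eq_volume} gives
\begin{align}
\mu(E_H(\ep,R))=\ep^{\lambda(H)+o(1)}.\label{eq_E}
\end{align}
For sets $A$ of rows and $B$ of columns with $A\times B\subset S$, let $\tau(A,B)$ be the least weight of a cover that uses no row of $A$ and no column of $B$.
Such a cover exists, and $\tau(A,B)\geq\tau(\emptyset,\emptyset)=\tau$.

Next, let $S_i=\{j\mid(i,j)\in S\}$, and let $P_i:\R^N\to\R^{S_i}$ be the coordinate projection.
For a parameter $\omega$ with any number of components, put
\begin{align*}
x_{ik}&=u_{ik}P_iv_k,\qquad Q_i(\omega)=\Bigl\{\sum_k c_kx_{ik}\Bigm| |c_k|\leq1\text{ for all }k\Bigr\},\\
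\mathcal A(\omega,\ep)&=\{(u,v)\in D(\ep)\cap[0,1]^{M+N}\mid u_iP_iv\in Q_i(\omega)\text{ for all }i\}.
\end{align*}
Up to scaling, $\mathcal A(\omega,\ep)$ is the set of additional components whose effect on $S$ can be cancelled by changing the entries of $U$ in bounded proportion.
Finally, set
\[
a(\omega,\ep)=\mu(\mathcal A(\omega,\ep)),\qquad
J_{H,h}(\ep)=\int_{E_H(\ep,R)}a(\omega,\ep)^h\,d\mu(\omega).
\]

\begin{lem}\label{lem_box}
Let $g\geq0$ be a measurable function of the matrices $u_1v_1^\top,\ldots,u_Hv_H^\top$.
For $R'>R$, we have $\int_{E_H(\ep,R')}g\,d\mu\asymp\int_{E_H(\ep,R)}g\,d\mu$, with constants independent of $g$.
In particular, $\lambda(H)$ does not depend on $R$.
\end{lem}

\begin{lem}\label{lem_one}
Let $A\times B\subset S$ and $c,\eta>0$.
Fix $u_i=c$ for $i\in A$ and $v_j=c$ for $j\in B$.
The values in $[0,\eta]$ of the remaining coordinates for which $(u,v)\in D(\ep)$ form a set of measure $\delta^{\tau(A,B)+o(1)}$.
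\end{lem}

\begin{lem}\label{lem_linear}
We have $\lambda(H)\geq\tau H/\kappa$.
For $H\geq M$, we have $\lambda(H)\leq\tau H/\kappa+C_0$, where $C_0$ does not depend on $H$.
\end{lem}

\begin{lem}[Exchange of components]\label{lem_exchange}
Let $S\neq\emptyset$, $H\geq2|S|$ and $h\geq0$.
Then
\[
J_{H+1,h}(\ep)\lesssim J_{H,h+1}(4\ep),\qquad J_{H,h+1}(\ep)\lesssim J_{H+1,h}(4\ep).
\]
\end{lem}

Lemmas~\ref{lem_box} and~\ref{lem_one} are used throughout.
Lemma~\ref{lem_exchange} and Theorem~\ref{thm_cm} will give the piecewise affine form of $\lambda(H)$, and Lemma~\ref{lem_linear} will identify the least slope.

\begin{proof}[{\bf Proof of Lemma~\ref{lem_box}}]
Choose $\gamma>1$ with $\gamma\max w_{ij}<R^2$, and let $|\cdot|$ be the maximum norm.
For small $\ep$, each component $(u,v)$ of a point of $E_H(\ep,R')$ satisfies $|u||v|\leq R^2/\gamma$.
If $|u|>R$, choose the integer $l$ with $R/\gamma<\gamma^{-l}|u|\leq R$.
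Then $(\gamma^{-l}u,\gamma^lv)\in[0,R]^{M+N}$.
The case $|v|>R$ is symmetric.
Only finitely many $l$ occur, because $|u|,|v|\leq R'$.
Thus $E_H(\ep,R')$ is covered by finitely many fixed rescalings of $E_H(\ep,R)$.
Each rescaling preserves $g$ and multiplies $\mu$ by a constant.
The opposite inequality follows from inclusion.
\end{proof}

From now on, we enlarge $R$ whenever convenient, and we assume $R\geq2$.

\begin{proof}[{\bf Proof of Lemma~\ref{lem_one}}]
For the lower bound, restrict the coordinates in an optimal cover to $[0,\delta/\max\{c,\eta\}]$ and leave the others free.

For the upper bound, form a network with an arc from a source to each row, an arc from each column to a sink, and an arc of infinite capacity for each $(i,j)\in Z$.
The arc of row $i$ has capacity $\phi_U$, and that of column $j$ has capacity $\phi_V$, except that the capacities on $A$ and $B$ are infinite.
The minimum cut is $\tau(A,B)$.
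By the max-flow min-cut theorem~\cite{Schrijver}, there are numbers $f_{ij}\geq0$, $(i,j)\in Z$, with
\[
\sum_{i,j}f_{ij}=\tau(A,B),\qquad \sum_jf_{ij}\leq\phi_U\ \ (i\notin A),\qquad \sum_if_{ij}\leq\phi_V\ \ (j\notin B).
\]
For $0<\theta<1$, the indicator of $D(\ep)$ is at most $\prod_Z\{\delta/(u_iv_j)\}^{\theta f_{ij}}$.
The integral of this product over the remaining coordinates is a finite constant times $\delta^{\theta\tau(A,B)}$.
Letting $\theta\to1$ proves the claim.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_linear}}]
The set $E_H(\ep,R)$ lies in a product of $H$ copies of $D(\ep)\cap[0,R]^{M+N}$.
Lemma~\ref{lem_one} and Eq.~\eqref{eq_E} give the lower bound.

Let $H\geq M$, let $R$ be large, and fix an optimal cover and a small constant $c>0$.
In each of the last $H-M$ components, let the coordinates in the cover range over $[0,c\delta]$ and the others over $[0,c]$.
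Then $X=\sum_{k>M}u_kv_k^\top$ satisfies $X_{ij}\leq w_{ij}/2$ on $S$.
Choose the first $M$ components so that
\begin{gather*}
u_{ii}\in[1,2],\qquad u_{ik}\in[0,c\delta]\ \ (i\neq k),\qquad v_{ij}\in[0,c\delta]\ \ ((i,j)\in Z),\\
0\leq v_{ij}-(w_{ij}-X_{ij})/u_{ii}\leq c\sqrt\ep\ \ ((i,j)\in S).
\end{gather*}
These points belong to $E_H(\ep,R)$.
The $v_{ij}$ with $(i,j)\in S$ are bounded away from zero, so the measure of this set is of order
\[
\ep^{|S|/2}\,\delta^{M(M-1)\phi_U+|Z|\phi_V+(H-M)\tau}.
\]
This gives the upper bound.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_exchange}}]
We first record a scaling property.
Let $C\geq1$.
In the definition of $\mathcal A(\omega,\ep)$, replace $Q_i$ by $CQ_i$, $\ep$ by $C\ep$, and $[0,1]$ by $[0,C]$.
The resulting set lies in $C\mathcal A(\omega,\ep)$, whose measure is $C^{M\phi_U+N\phi_V}a(\omega,\ep)$.
Such replacements therefore change $a$ by at most a constant factor.

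We discard the null set on which a coordinate or a minor of $V$ vanishes.
Then any $|S_i|$ of the vectors $x_{ik}$ form a basis of $\R^{S_i}$.
Rows with $S_i=\emptyset$ are left unchanged below.

\medskip\noindent\textbf{Removal.}
Let $\omega^+\in E_{H+1}(\ep,R)$.
For each $i$, choose a set $B_i$ of $|S_i|$ indices that maximizes $|\det(x_{ik})_{k\in B_i}|$.
Choose $B_i'$ in the same way among the sets disjoint from $B_i$.
All these sets together contain at most $2|S|\leq H$ indices, so some index belongs to none of them.
Partition $E_{H+1}(\ep,R)$ into finitely many measurable pieces on which the sets and this index are constant.
It suffices to treat one piece, and by symmetry we take the unused index to be $H+1$.
Write $(u,v)$ for that component.

By Cramer's rule and maximality, the coefficients of $u_iP_iv$ in each of the two bases have absolute value at most one.
Averaging the two expansions gives
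\begin{align}
u_iP_iv=\sum_{k\leq H}c_{ik}x_{ik},\qquad |c_{ik}|\leq\tfrac12.\label{eq_expand}
\end{align}
Delete $(u,v)$, replace each $u_{ik}$ by $(1+c_{ik})u_{ik}$, and call the result $\omega$.
By Eq.~\eqref{eq_expand}, the entries of the product on $S$ are unchanged.
Since $\frac32\delta\leq(4\ep)^{1/\kappa}$, we have $\omega\in E_H(4\ep,2R)$.
The bound on $c_{ik}$ also gives
\begin{align}
u_iP_iv\in Q_i(\omega),\qquad Q_i(\omega^+)\subset3Q_i(\omega).\label{eq_inclusions}
\end{align}

For $k\in B_i$, the number $c_{ik}u_{ik}$ is $u_i/2$ times the coefficient of $P_iv_k$ in the expansion of $P_iv$ in the basis $(P_iv_l)_{l\in B_i}$.
The same holds for $B_i'$, and the other $c_{ik}$ are zero.
Thus $c_{ik}u_{ik}$ does not depend on $u_1,\ldots,u_H$.
On our piece, the map $\omega^+\mapsto(\omega,(u,v))$ is therefore a shear: it translates the first $H$ columns of $U$ by a function of the other coordinates.
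It is injective and preserves Lebesgue measure.
It multiplies each coordinate by a number in $[1/2,3/2]$, so it changes the density of $\mu$ by a factor lying between two positive constants.

By Eq.~\eqref{eq_inclusions} and the scaling property, $a(\omega^+,\ep)\lesssim a(\omega,4\ep)$.
For the same reason, the pairs $(u,v)$ that occur with a fixed $\omega$ have measure $\lesssim a(\omega,4\ep)$.
The integral of $a(\omega^+,\ep)^h$ over the piece is thus
\[
\lesssim\int_{E_H(4\ep,2R)}a(\omega,4\ep)^{h+1}\,d\mu(\omega).
\]
Since $a$ depends only on the matrices $u_kv_k^\top$, Lemma~\ref{lem_box} yields the first inequality.

\medskip\noindent\textbf{Insertion.}
For $\omega\in E_H(\ep,R)$, choose the sets $B_i$ as above, and work on a piece where they are constant.
Cramer's rule shows that every point of $Q_i(\omega)$ has coefficients of absolute value at most $H$ in the basis $(x_{ik})_{k\in B_i}$.
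Let $(u,v)$ range over $(2H)^{-1}\mathcal A(\omega,\ep)$, a set of measure $\asymp a(\omega,\ep)$.
Expansion in this basis again gives Eq.~\eqref{eq_expand}.
Replace $u_{ik}$ by $(1-c_{ik})u_{ik}$ and append $(u,v)$.
The resulting point $\omega^+$ belongs to $E_{H+1}(4\ep,2R)$ and satisfies $Q_i(\omega)\subset2Q_i(\omega^+)$.
Hence $a(\omega,\ep)\lesssim a(\omega^+,4\ep)$.
The map $(\omega,(u,v))\mapsto\omega^+$ is again a shear that changes the density by a bounded factor.
Integrating $a(\omega,\ep)^h$ over its domain and applying Lemma~\ref{lem_box} proves the second inequality.
\end{proof}

\begin{proof}[{\bf Proof of the Main Theorem}]
The lower bound is in Lemma~\ref{lem_linear}.
If $S=\emptyset$, then $E_H(\ep,R)$ is a product and Lemma~\ref{lem_one} gives $\lambda(H)=\tau H/\kappa$.
Suppose that $L=2|S|>0$, and let $h\geq1$ be an integer.
Since $J_{L+h,0}(\ep)=\mu(E_{L+h}(\ep,R))$, applying Lemma~\ref{lem_exchange} $h$ times in each direction gives
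\begin{align}
J_{L,h}(\ep)=\int_{E_L(\ep,R)}a(\omega,\ep)^h\,d\mu(\omega)=\ep^{\lambda(L+h)+o(1)}.\label{eq_moment}
\end{align}
The domain no longer depends on $h$.
However, $a$ need not be semialgebraic, so we modify the integral before using Theorem~\ref{thm_cm}.

For $(s,t)\in(0,1]^M\times(0,1]^N$, let $b=b(\omega,\ep,s,t)$ be the Lebesgue measure of
\[
\mathcal Y=\{y\in[1/2,1]^N\mid(s,t\circ y)\in\mathcal A(\omega,\ep)\},
\]
where $\circ$ is the entrywise product.
Each $Q_i(\omega)$ is a linear image of $[-1,1]^L$.
The sets $\mathcal Y$ therefore form a semialgebraic family of polytopes with a bounded number of vertices.
The volume of such a polytope is zero if its interior is empty, and otherwise it is a sum of volumes of simplices in a triangulation of bounded size.
This is a first-order description, so $b$ is semialgebraic by the Tarski--Seidenberg theorem.
Put
\[
f=b\prod_is_i^{\phi_U}\prod_jt_j^{\phi_V},\qquad d\sigma=\prod_i\frac{ds_i}{s_i}\prod_j\frac{dt_j}{t_j}.
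\]
Uniformly in $(\omega,\ep)$, we have
\begin{align}
f\lesssim a,\qquad \int f\,d\sigma\asymp a,\qquad \int f^\eta\,d\sigma\lesssim1\quad\text{for each fixed }\eta>0.\label{eq_f}
\end{align}
The first relation holds because $\mathcal A$ contains $\prod_i[0,s_i]\times(t\circ\mathcal Y)$, which has measure $\asymp f$.
For the second, Fubini's theorem and the substitution $v=t\circ y$ give
\[
\int f\,d\sigma=\int_{[1/2,1]^N}\mu\bigl(\mathcal A\cap\{v_j\leq y_j\text{ for all }j\}\bigr)\prod_jy_j^{-\phi_V}\,dy,
\]
and the set inside lies between $\frac12\mathcal A$ and $\mathcal A$.
The third follows from $b\leq1$.

The first two relations in Eq.~\eqref{eq_f} give $\int f^h\,d\sigma\lesssim a^h$.
Conversely, let $0<\theta<1$ and $\eta=(1-\theta)/(1-\theta/h)$.
H\"older's inequality gives
\[
a\lesssim\int f^\theta f^{1-\theta}\,d\sigma
\leq\Bigl(\int f^h\,d\sigma\Bigr)^{\theta/h}\Bigl(\int f^\eta\,d\sigma\Bigr)^{1-\theta/h}
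\lesssim\Bigl(\int f^h\,d\sigma\Bigr)^{\theta/h}.
\]
Define $\tilde J_h(\ep)=\int_{E_L(\ep,R)}\int f^h\,d\sigma\,d\mu$.
Integrating the two bounds for $a^h$, and using Jensen's inequality on the finite measure space $\Theta_L(R)$, we obtain
$\tilde J_h\lesssim J_{L,h}\lesssim\tilde J_h^{\,\theta}$.
Since $\theta<1$ is arbitrary, Eq.~\eqref{eq_moment} implies $\tilde J_h(\ep)=\ep^{\lambda(L+h)+o(1)}$.
Also, $\tilde J_h$ is bounded on $(0,1)$.
Consequently,
\begin{align}
\int_0^1\tilde J_h(\ep)\,\ep^{-\zeta-1}\,d\ep\label{eq_mellin}
\end{align}
converges for $\zeta<\lambda(L+h)$ and diverges for $\zeta>\lambda(L+h)$.

Write Eq.~\eqref{eq_mellin} as an integral in $(\ep,\omega,s,t)$ over the semialgebraic set on which $\omega\in E_L(\ep,R)$ and $b$ and all coordinates are positive.
The integrand is a product of powers of $b$ and of the coordinates, with exponents affine in $(h,\zeta)$.
By the criterion for~\eqref{eq_convergence}, it converges exactly when $(h,\zeta)$ satisfies a fixed finite system
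\[
\alpha_l+\beta_lh-\gamma_l\zeta>0.
\]
For each integer $h\geq1$, the system holds for all $\zeta<\lambda(L+h)$.
Hence every $\gamma_l$ is non-negative, and the inequalities with $\gamma_l=0$ hold for every such $h$.
The system fails for $\zeta>\lambda(L+h)$, so
\[
\lambda(L+h)=\min_{l:\,\gamma_l>0}\frac{\alpha_l+\beta_lh}{\gamma_l}.
\]
Such a minimum is concave and agrees for large $h$ with one of its terms of least slope.
By Lemma~\ref{lem_linear}, this slope is $\tau/\kappa$.
\end{proof}

It remains to prove the two exact formulas and the corollary.

\begin{proof}[{\bf Proof of Theorem~\ref{thm_generic}}]
For each $H$ and each subset $\Gamma$ of the coordinates of $(U,V)$, consider the map $\R_{>0}^\Gamma\to\R^S$ that sets the other coordinates to zero and returns $((UV)_{ij})_{(i,j)\in S}$.
By Sard's theorem, almost every $(w_{ij})_S$ is a regular value of all these countably many maps.
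Fix such a matrix.

Let $\omega^*$ be a non-negative factorization of $W_0$, and let $A_k$ and $B_k$ be the supports of $u_k^*$ and $v_k^*$.
Then $A_k\times B_k\subset S$.
By regularity and the inverse function theorem, we may replace $|S|$ of the coordinates that are positive at $\omega^*$ by
\[
\xi=((UV)_{ij}-w_{ij})_{(i,j)\in S}.
\]
All coordinates that vanish at $\omega^*$ are retained.
Take a small neighborhood of $\omega^*$ in the non-negative orthant that is a box in these coordinates, and take $R$ so large that $\Theta_H(R)$ contains it.
On this box, the original coordinates that are positive at $\omega^*$ stay in an interval $[c,C]$ with $c>0$.
The condition $(u_k,v_k)\in D(\ep)$ becomes weaker when they are replaced by $c$, and stronger when they are replaced by $C$.
By Lemma~\ref{lem_one}, the part of $E_H(\ep,R)$ in the box has measure
$\ep^{|S|/2+o(1)}\prod_k\delta^{\tau(A_k,B_k)}$.
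For a fixed $R$ and small $\ep$, finitely many such boxes cover $E_H(\ep,R)$ by compactness.
Since $\lambda(H)$ does not depend on $R$, we conclude that
\begin{align}
\lambda(H)=\frac{|S|}2+\frac1\kappa\min_{\omega^*}\sum_{k=1}^H\tau(A_k,B_k).\label{eq_generic}
\end{align}

The zero coordinates of $(u_k^*,v_k^*)$ form a cover avoiding $A_k$ and $B_k$.
Thus $\sum_k\tau(A_k,B_k)\leq\phi_Uz(U^*)+\phi_Vz(V^*)$.
Conversely, choose a cover of weight $\tau(A_k,B_k)$ avoiding $A_k$ and $B_k$ for each $k$.
In the box, keep $\xi$ and the coordinates in these covers equal to zero, and make all other vanishing coordinates positive.
This gives an exact factorization whose zeros have total weight $\sum_k\tau(A_k,B_k)$.
The two minima are therefore equal.

Appending a zero component in Eq.~\eqref{eq_generic} gives $\lambda(H+1)\leq\lambda(H)+\tau/\kappa$.
Now let $H\geq|S|$, and take an optimal factorization with $H+1$ components.
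By Carath\'eodory's theorem for cones in $\R^S$, the matrix $W_0$ is a non-negative combination of $H$ of them.
Rescaling these components does not increase their terms $\tau(A_k,B_k)$, and the omitted term is at least $\tau$.
Hence $\lambda(H)\leq\lambda(H+1)-\tau/\kappa$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm_anchor}}]
Here $\mu$ is Lebesgue measure.
By transposition, assume $M\leq N$, and put
\[
h=H-r,\qquad \lambda_0=\frac{r(M+N-1)}2+\left(\frac1\kappa-\frac12\right)\{z(U_0)+z(V_0)\}.
\]
We prove that
\begin{align}
\lambda_0+\frac{h\nu}\kappa+\lmf(M-\nu,N-\nu,h)\leq\lambda(H)\leq\lambda_0+\frac{h\nu}\kappa+\frac{h(M-\nu)}2.\label{eq_sandwich}
\end{align}
The upper bound is Eq.~\eqref{eq_anchor_value}.
The two bounds agree if $\nu=M$, and by Theorem~\ref{thm_aoyagi} they also agree if $h\leq N-M+1$.
If $\nu<M$, the upper bound has slope greater than $\nu/\kappa$, so it is strict for large $H$ by the Main Theorem.
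Thus Eq.~\eqref{eq_sandwich} implies all the assertions.

\medskip\noindent\textbf{Step 1: the upper bound.}
Fix a cover of size $\nu$ and a small $c>0$.
In each of the last $h$ components, take $u_i\in[0,c\delta]$ for rows in the cover and $u_i\in[0,c\sqrt\ep]$ for the other rows.
Take $v_j\in[0,\delta/\sqrt\ep]$ for columns in the cover and $v_j\in[0,1]$ for the other columns.
Then $u_iv_j\leq c\delta$ on $Z$ and $u_iv_j\leq c\sqrt\ep$ on $S$.
Each of these components ranges over a set of measure $\asymp\ep^{M/2}(\delta/\sqrt\ep)^\nu$.

For $k\leq r$, let $(u_k^0,v_k^0)$ be the $k$th component in Eq.~\eqref{eq_anchor}, and take $v_{kk}=t_k\in[1,2]$.
Let every other coordinate exceed the corresponding coordinate of $(u_k^0/t_k,t_kv_k^0)$ by at most $c\sqrt\ep$ if the latter is positive, and by at most $c\delta$ if it is zero.
These $r$ components range over a set of measure $\asymp\ep^{\lambda_0}$.
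For large $R$ and small $c$, all the points so obtained lie in $E_H(\ep,R)$.

\medskip\noindent\textbf{Step 2: the components carrying the anchors.}
Let $(U,V)\in E_H(\ep,R)$.
For each $l\leq r$, some component $k$ satisfies $u_{lk}v_{kl}\geq w_{ll}/(2H)$, so both factors are bounded away from zero.
Different $l$ give different $k$, because the off-diagonal entries of $\Lambda$ belong to $Z$.
At the cost of a constant factor in the measure, assume $k=l$.
Then $u_{lk}$ and $v_{kl}$ are $O(\delta)$ for distinct $k,l\leq r$.

Let $(U',V')$ consist of the first $r$ components and $(U'',V'')$ of the others, and put $X=U''V''$.
For $k\leq r$, the $k$th column and row of $UV$ give
\[
u_{ik}v_{kk}=w_{ik}-X_{ik}+O(\sqrt\ep),\qquad u_{kk}v_{kj}=w_{kj}-X_{kj}+O(\sqrt\ep).
\]
Fix $(U'',V'')$ and the $v_{kk}$.
The first relation confines each $u_{ik}$ to an interval of length $O(\sqrt\ep)$.
Given $U'$, the second does the same for each $v_{kj}$ with $j\neq k$.
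If $w_{ik}=0$, the constraint $u_{ik}v_{kk}\leq\delta$ shortens the interval to $O(\delta)$, and likewise if $w_{kj}=0$.
For fixed $(U'',V'')$, the admissible $(U',V')$ therefore have measure $O(\ep^{\lambda_0})$.

\medskip\noindent\textbf{Step 3: the remaining components.}
We bound the measure of the pairs $(U'',V'')$ that occur in Step~2.
Let $U_1''$ be the first $r$ rows of $U''$, and $V_1''$ the first $r$ columns of $V''$.
Put $Y=U'V'=W_0-U''V''+O(\sqrt\ep)$.
The leading $r\times r$ blocks of $U'$ and $V'$ have bounded inverses.
So do the leading block $Y_{11}$ of $Y$ and the matrix $\Delta=\Lambda-U_1''V_1''=Y_{11}+O(\sqrt\ep)$.
Since $Y$ has rank $r$,
\begin{align}
Y=Y_{:,1:r}\,Y_{11}^{-1}\,Y_{1:r,:}.\label{eq_skeleton}
\end{align}
The matrices
\[
G=\begin{bmatrix}-W_{21}\Lambda^{-1}&I_{M-r}\end{bmatrix},\qquad
G'=\begin{bmatrix}-\Lambda^{-1}W_{12}\\ I_{N-r}\end{bmatrix}
\]
satisfy $GW_0=O$ and $W_0G'=O$.
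Multiplying Eq.~\eqref{eq_skeleton} by $G$ on the left and by $G'$ on the right gives
\begin{align}
(GU'')\,T\,(V''G')=O(\sqrt\ep),\qquad T=I_h+V_1''\Delta^{-1}U_1''.\label{eq_residual}
\end{align}
Direct multiplication shows that $T^{-1}=I_h-V_1''\Lambda^{-1}U_1''$, so $T$ and $T^{-1}$ are bounded.

Since $r\geq2$, the entries $(1,2),\ldots,(r-1,r),(r,1)$ form a matching in $Z$.
Augmenting a matching keeps its matched rows and columns matched.
Hence there is a maximum matching whose row set $I$ and column set $J$ both contain $\{1,\ldots,r\}$.
The rows of $U''$ in $I$ and the columns of $V''$ in $J$ satisfy $h\nu$ constraints $u_{ik}v_{kj}\leq\delta$ on disjoint pairs of coordinates.
They therefore range over a set of measure at most $\delta^{h\nu+o(1)}$.

Fix these coordinates. This also fixes $U_1''$, $V_1''$ and $T$.
Index the rows of $GU''$ by $r+1,\ldots,M$ and the columns of $V''G'$ by $r+1,\ldots,N$.
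Let $\tilde U$ consist of the rows of $GU''T$ outside $I$, and $\tilde V$ of the columns of $V''G'$ outside $J$.
The map from the remaining coordinates to $(\tilde U,\tilde V)$ is affine and invertible, with bounded image and bounded inverse Jacobian.
By Eq.~\eqref{eq_residual}, $\tilde U\tilde V=O(\sqrt\ep)$.
The remaining coordinates thus have measure at most $\ep^{\lmf(M-\nu,N-\nu,h)+o(1)}$, uniformly in the fixed ones.
Multiplying the bounds of Steps~2 and~3 proves the lower bound in Eq.~\eqref{eq_sandwich}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor_bayes}}]
By the Main Theorem, $\lambda(H)=\tau H/\kappa+c_0$ for large $H$, with $c_0\geq0$.
Substitute this into Eq.~\eqref{eq_asymp}, and note that $\tau=0$ exactly when $Z=\emptyset$.
\end{proof}

\section{Discussion}\label{sec_discuss}

In the first two subsections, the prior is positive.

\subsection{Comparison with the known bounds}

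Consider the normal model.
The bound~\eqref{eq_hme} assigns the cost $\min\{M,N\}/2$ to every redundant component.
By the Main Theorem, this is the eventual cost exactly when the zeros of $W_0$ match all rows or all columns.
In that case, an anchored matrix has
\[
\lambda(H)=\frac12\bigl\{(H-r)\min\{M,N\}+r(M+N-1)\bigr\}\qquad\text{for all }H\geq r.
\]
This expression is the original upper bound of Hayashi and Watanabe~\cite{HW1}.
It exceeds the right-hand side of Eq.~\eqref{eq_hme} by $r(r-1)/2$, so the improvement in~\cite{HME} needs its positivity hypothesis.
It was conjectured in~\cite{HW2}, for positive factors, that NMF and unconstrained factorization have the same RLCT when $H_0$ equals the rank.
This identity cannot hold for all $H$ at any matrix with a zero entry, because $\lambda(H)\geq H/2>MN/2$ for $H>MN$.

Eq.~\eqref{eq_generic} gives closed formulas for familiar patterns.
The following values hold for almost every choice of the positive entries when $2\leq M\leq N$ and $H\geq M$.
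\begin{center}
\begin{tabular}{lcc}
\hline
Zero pattern & $\nu$ & $2\lambda(H)$\\ \hline
a single entry & $1$ & $MN-1+H$\\
all entries below the diagonal ($M=N$) & $N-1$ & $N(N+1)/2+(N-1)H$\\
the diagonal ($M=N$) & $N$ & $N(N-1)+NH$\\ \hline
\end{tabular}
\end{center}
Indeed, take the factorization $W_0=I_MW_0$ and append zero components.
In each case every component has $\tau(A_k,B_k)=\nu$, which is the least possible value.

\subsection{Sparse true factors}

Theorem~\ref{thm_anchor} applies to typical products of sparse factors of fixed rank.
For square matrices, its matching condition has a threshold at density one half.

\begin{prop}
Fix $r\geq2$ and $0<\rho<1$, and let $M=N\to\infty$.
Let $W_0$ be the product of non-negative $M\times r$ and $r\times N$ matrices whose entries are independently positive with probability $\rho$.
With probability tending to one, $W_0$ is anchored of rank $r$.
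If $\rho<1/2$, then $\nu=M$ with probability tending to one.
If $\rho>1/2$, then, in probability,
\[
\frac\nu M\to\sum_{k=0}^r\binom rk\min\{\rho^k(1-\rho)^{r-k},\ \rho^{r-k}(1-\rho)^k\}<1.
\]
\end{prop}

\begin{proof}
Let $\alpha_i\subset\{1,\ldots,r\}$ be the support of row $i$ of the first factor.
Let $\beta_j$ be the complement of the support of column $j$ of the second.
With probability tending to one, every singleton occurs as the support of such a row and of such a column, and then $W_0$ is anchored.

We have $w_{ij}=0$ if and only if $\alpha_i\subset\beta_j$.
For an upward closed family $\mathcal F$ of subsets, the rows with $\alpha_i\notin\mathcal F$ and the columns with $\beta_j\in\mathcal F$ form a cover.
Every cover contains one of this form: take the family generated by the $\alpha_i$ of the rows outside the cover.
The size of the cover of $\mathcal F$, divided by $M$, tends to
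\[
1-\mathbb P_\rho(\mathcal F)+\mathbb P_{1-\rho}(\mathcal F),
\]
where $\mathbb P_\rho$ is the law of a random subset of density $\rho$.
The empty and the full family give covers of size exactly $M$.
For each of the finitely many other families, $\mathbb P_\rho(\mathcal F)$ is strictly increasing in $\rho$, so the limit exceeds one if $\rho<1/2$.
If $\rho>1/2$, the limit is minimized over all families by the upward closed family $\{\alpha\mid|\alpha|>r/2\}$, which gives the stated sum.
K\H{o}nig's theorem completes the proof.
\end{proof}

The eventual cost can appear late.
Take an anchored $3\times N$ matrix of rank two whose third row is positive, with $N\geq3$.
Then $\nu=2$.
In the normal model, each component costs $3/2$ up to $H=N$ by Theorem~\ref{thm_anchor}, whereas the eventual cost is $1$.
Since $|S|<3N$, Eq.~\eqref{eq_main} can require $H>|S|/3$ even at rank two.

\subsection{Dependence on the model and the hyperparameters}

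When $W_0$ is strictly positive, the normal and Poisson models have the same RLCT.
Zeros separate them: the eventual cost is twice as large in the Poisson model.
For an anchored matrix and a positive prior, the first redundant component costs $\min\{M,N\}/2$ in the normal model and $(\min\{M,N\}+\nu)/2$ in the Poisson model.
The matching number is therefore visible already at $H=r+1$.

The bounds for gamma priors in~\cite{Hayashi,HME} change form along the single line $M\phi_U=N\phi_V$.
The eventual cost can change form along arbitrarily many lines.
For example, suppose that row $l$ has $l$ zeros for $l=1,\ldots,m$, that all these zeros lie in distinct columns, and that there are no others.
Then $\tau=\sum_{l=1}^m\min\{\phi_U,l\phi_V\}$, which has a transition along each of the $m$ lines $\phi_U=l\phi_V$.

\section{Conclusion}\label{sec_conc}

For every non-negative true matrix, the RLCT of NMF is eventually affine in the inner dimension, and its slope is given by a minimum cover of the zero entries.
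We also obtained exact values for generic matrices with any zero pattern and for anchored matrices.
For an arbitrary matrix, the proof neither evaluates the constant $c_0$ nor bounds the inner dimension at which the final slope is reached.
These questions remain open, as does the exact value for anchored matrices with $\nu<\min\{M,N\}$ and $H>r+|M-N|+1$.

\end{document}
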